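\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm, enumerate, geometry, hyperref}
\newtheorem{defn}{Definition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tpar}{t_{\mathrm{par}}}
\newcommand{\trev}{t_{\mathrm{rev}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\trej}{t_{\mathrm{rej}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\title{An Analysis of Skew-Reversible Markov Chain Samplers Through Hitting Times of Large Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
\noindent The mixing time of a lazy reversible Markov chain is, up to universal constants, the time it needs to hit large sets \cite{Aldous, Oliveira, PS}. This principle fails for non-reversible chains, so it does not apply to the samplers that were designed to outperform reversible ones.

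\smallskip
\noindent The Diaconis-Holmes-Neal sampler \cite{DHN} and many of its descendants are built from skew-reversible kernels, which are reversible up to a change in the sign of a velocity. Hildebrand and Lange \cite{HL} study that sampler by inserting velocity flips into paths in order to adjust their lengths. We show that a general theorem lies behind this device. For every skew-reversible chain on a standard Borel space, the total variation mixing time is equivalent, with universal constants, to a sum of three terms: the hitting time of large sets, the usual correction for period two, and the time after which one extra flip cannot be detected.

\smallskip
\noindent If the sampler flips its velocity with probability $\theta$, the third term is $O(1/\theta)$, whatever the target and the dimension, and cutoff can be characterized by hitting times. If the sampler instead redraws its velocity with probability $\gamma$, the cost is $O(\gamma^{-1}\log\log\gamma^{-1})$, and the double logarithm cannot be removed.
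\end{abstract}

\section{Introduction}

Let $\pi_0$ be a positive probability on $\{1,\dots,n\}$, and put $\pi_0(0)=\pi_0(n+1)=0$. The sampler of Diaconis, Holmes, and Neal \cite{DHN} attaches a velocity $v=\pm1$ to the position $j$. One step from $(v,j)$ has two parts:
\begin{enumerate}
\item Move to $(v,j+v)$ with probability $\min\{1,\pi_0(j+v)/\pi_0(j)\}$. If this move is rejected, go to $(-v,j)$.
\item Flip the sign of the velocity with probability $\theta$.
\end{enumerate}
Convergence is measured in the following way.

\begin{defn}
The \underline{variation distance} is $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. For a Markov kernel $P$ with stationary probability $\pi$, put
\[
d_\mu(t)=\|\mu P^t-\pi\|,\qquad d(t)=\sup_x d_{\delta_x}(t),\qquad \tmix=\min\{t\ge1: d(t)\le 1/4\}.
\]
\end{defn}

For uniform $\pi_0$ and $\theta=1/n$, the mixing time has order $n$, against $n^2$ for the Metropolis algorithm \cite{DHN}. After work of Hildebrand on log-concave $\pi_0$ and of Lange on special unimodal families, Hildebrand and Lange \cite{HL} gave an order $n$ estimate for unimodal $\pi_0$, with a constant that may depend on $\pi_0$. They ask for a uniform bound and for an analysis of multimodal $\pi_0$.

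The difficulty in \cite{HL} is not particular to one dimension. It is easy to see that the sampler reaches the right places quickly. The hard part is to show that it is there at a \emph{prescribed} time, and Hildebrand and Lange approach this by inserting flips that shorten a path to the required length. For reversible chains this part never has to be done by hand, because of the following theorem. It is due to Peres and Sousi \cite{PS} and Oliveira \cite{Oliveira}, building on Aldous \cite{Aldous} and Lov\'asz and Winkler \cite{LW}. The threshold $1/2$ comes from \cite{GKOP}, and general state spaces are studied in \cite{ADS}.

\begin{theorem}\label{reversible}
For finite irreducible lazy reversible chains,
\[
\tmix\asymp 1+\max_{x,\ \pi(A)\ge1/2}\E_x\tau_A,\qquad\text{where }\tau_A=\min\{t\ge0:X_t\in A\}.
\]
\end{theorem}

\textbf{Note.} Throughout, the constant $C$ and the constants implied by $\lesssim$ and $\asymp$ are universal.

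Without reversibility, hitting times describe only the mixing of the chain at a random time \cite{Oliveira, PS}. The closest general bound at a fixed time that we know of is due to Hermon \cite[Proposition 1.9]{Hermon}. For finite chains in continuous time, it adds to the hitting time a term of order $t_{\rm sym}\log t_{\rm sym}$, where $t_{\rm sym}$ is the relaxation time of $(P+P^*)/2$. For the uniform Diaconis-Holmes-Neal sampler this term is $n^2\log n$, so the acceleration is lost. Recent methods of Chatterjee \cite{Chatterjee}, Eberle and L\"orler \cite{EL}, and Dubail \cite{Dubail} do detect acceleration. They work in $L^2$, however, and the standard passage to variation distance costs the logarithm of the size of the initial density.

This paper extends Theorem~\ref{reversible} to skew-reversible chains. The results are as follows, with precise definitions in the sections indicated.
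\begin{enumerate}
\item Every skew-reversible chain satisfies
\[
\tmix\asymp\thit+\tpar+\trev .
\]
Here $\thit$ is the hitting time of large sets, $\tpar$ accounts for period two and is at most $1$ for lazy chains, and $\trev$ is the time needed to hide one extra flip. From any initial distribution, hitting probabilities also determine the whole curve $d_\mu(t)$ up to a controlled shift in time (Section~\ref{general}).
\item If flips occur with probability $\theta$, then $\trev\le\lceil4/\theta\rceil$. This gives a mixing bound from any basepoint or stopping rule, and a criterion for cutoff. The uniform bound requested in \cite{HL} then takes a few lines (Section~\ref{flipcase}).
\item If the velocity is redrawn with probability $\gamma$, then $\trev$ can be replaced in the upper bound by $\gamma^{-1}\log\log(8/\gamma)$, and this is sharp (Section~\ref{refreshcase}).
\end{enumerate}

We use two classical maximal inequalities. The first is the $L^2$ form of Hopf's maximal ergodic theorem \cite[Section 1.6]{Krengel}, and the second is due to Rota \cite{Rota}.

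\begin{theorem}\label{maximal}
Suppose $Q$ is a Markov kernel preserving $\pi$, with adjoint $Q^*$ in $L^2(\pi)$. For $h\in L^2(\pi)$, let
\[
\cM_Qh=\sup_{n\ge1}\frac1n\sum_{i=0}^{n-1}Q^i|h|,\qquad \cR_Qh=\sup_{r\ge0}Q^r(Q^*)^r|h|.
\]
Then $\|\cM_Qh\|_2\le2\|h\|_2$ and $\|\cR_Qh\|_2\le2\|h\|_2$.
\end{theorem}

The main result is proved in five steps:
\begin{enumerate}
\item Record the basic properties of an inserted flip, and prove the lower bound.
\item Use hitting times to rule out almost invariant functions.
\item Use an inserted flip to obtain $L^2$ contraction at a fixed time.
\item Use an inserted flip and Theorem~\ref{maximal} to control $\sup_tP^tf$.
\item Construct a large set of good starting points and wait for the chain to hit it.
\end{enumerate}

\textbf{Note.} Step 5 is the argument that Basu, Hermon, and Peres \cite{BHP} introduced for reversible chains. Bufetov \cite{Bufetov} combined a symmetry $P^*=SPS$ with Rota's theorem to study spherical averages on free groups, using an algebraic identity particular to that setting. Step 2 is related to the results of \cite{Hermon2} on time-averaged relaxation. The main new points are the parameter $\trev$, Steps 3 and 4, and Section~\ref{refreshcase}.

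\section{The General Skew-Reversible Case}\label{general}

\subsection{Introducing the General Skew-Reversible Case}

Let $(\Omega,\pi)$ be a standard Borel probability space and let $S$ be a measurable involution of $\Omega$ that preserves $\pi$. We also write $S$ for the kernel $Sf=f\circ S$. The even and odd parts of a real function are $f_\pm=(f\pm Sf)/2$, and $L^2_0$ is the space of functions in $L^2(\pi)$ with mean zero.

\begin{defn}
A Markov kernel $P$ that preserves $\pi$ is \underline{skew-reversible} if the kernel $P^*=SPS$ is its adjoint in $L^2(\pi)$.
\end{defn}

Equivalently, when $X_0\sim\pi$, the paths $(X_0,\dots,X_T)$ and $(SX_T,\dots,SX_0)$ have the same law. Any reversible kernel followed by $S$ is skew-reversible. Examples include lifted Metropolis-Hastings kernels and Metropolis-adjusted Hamiltonian steps that reverse the momentum on rejection; see \cite{AL, TCV}. Reversible kernels are the case $S=I$.

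Since $SP^r=(P^*)^rS$, we have
\begin{equation}\label{key}
P^{t-r}SP^r=P^{t-2r}\,P^r(P^*)^r\,S\qquad(0\le 2r\le t).
\end{equation}
This is the general form of shortening a path. A flip placed $r$ steps before the end reduces the running time by $2r$, at the price of the factor $P^r(P^*)^rS$. Rota's inequality controls that factor, and averaging over $r$ turns $P^{t-2r}$ into an ergodic average. We therefore need to know when a flip can be inserted at a random place without being noticed.

\begin{defn}
For $m\ge1$, let $W_m=\frac1m\sum_{r=0}^{m-1}P^{m-r}SP^r$. The \underline{reversal time} $\trev$ is the least $m\ge 1$ for which
\begin{equation}\label{revdef}
\sup_x\|P^m(x,\cdot)-W_m(x,\cdot)\|\le1/4 .
\end{equation}
\end{defn}

Let $\cA$ be the family of measurable sets with $SA=A$ and $\pi(A)\ge1/2$. When the velocity is a sign, these are simply the large sets of positions. Put
\[
\thit=\sup_{x\in\Omega,\ A\in\cA}\E_x\tau_A,\qquad
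p_\mu(t)=\sup_{A\in\cA}\PP_\mu(\tau_A>t),\qquad
\tpar=\sup_{0\ne f\in L^2(\pi)}\frac{\|f\|_2}{\|f+Pf\|_2}.
\]
Let $a(t)$ be the operator norm of $P^t$ on $L^2_0$, and let $\trel=\min\{t\ge1:a(t)\le1/2\}$. Finally, let
\[
\trej=\sup_x\E_x\min\bigl\{t\ge1:X_t\in\{X_{t-1},SX_{t-1}\}\bigr\}.
\]
For a lifted Metropolis-Hastings sampler, $\trej$ is at most the worst expected wait for a rejection. All of these times may be infinite.

\textbf{Note.} If $P(x,\{x\})\ge1/2$ for all $x$, then $\tpar\le1$. For a finite reversible chain with $S=I$, we have $\trev=1$ and $\tpar=1/(1+\lambda_{\min})$, where $\lambda_{\min}$ is the least eigenvalue.

\subsection{Proving the Main Result}

\begin{theorem}\label{main}
Suppose $P$ is skew-reversible. Then
\[
\frac1{12}\,(\thit+\tpar+\trev)\le\tmix\le C\,(\thit+\tpar+\trev).
\]
\end{theorem}

The proof also gives a finer statement, which does not require $\tmix$ to be finite.

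\begin{theorem}\label{profile}
Suppose
\begin{enumerate}
\item $P$ is skew-reversible, with $\trel$ and $\trev$ finite,
\item $0<\varepsilon<1/2$, and
\item $s=7\lceil\log_2(1/\varepsilon)\rceil(\trel+\trev)$.
\end{enumerate}
Then, for every initial distribution $\mu$ and every $t\ge0$,
\[
d_\mu(t+s)\le p_\mu(t)+\varepsilon\qquad\text{and}\qquad p_\mu(t+s)\le d_\mu(t)+\varepsilon .
\]
\end{theorem}

\textbf{Note.} Theorem~\ref{main} with $S=I$ contains Theorem~\ref{reversible}. The term $\trev$ cannot be omitted. A lazy walk with a fixed bias on the $n$-cycle is skew-reversible for $Sx=-x$. It has $\thit+\tpar=O(n)$, while its mixing time has order $n^2$ \cite[Section 10]{PS}.

\subsubsection{Step 1}

Write $\Delta_m=P^m-W_m$. Call $m$ \underline{admissible} if the operator
\begin{equation}\label{adm}
\Delta_mP=P^{m+1}-\frac1m\sum_{r=1}^mP^{m+1-r}SP^r
\end{equation}
has norm at most $1/2$ on $L^2(\pi)$.

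\begin{lemma}\label{basic}
Suppose $P$ is skew-reversible.
\begin{enumerate}[(a)]
\item If $m$ satisfies \eqref{revdef}, so does every multiple of $m$. The same holds for admissibility.
\item If $m$ satisfies \eqref{revdef}, then $m$ is admissible. Also, $a(t)\le2d(t)$ for all $t$.
\item $\thit\le4\tmix$, $\tpar\le2\tmix$, and $\trev\le6\tmix$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the identity $\Delta_{jm}=\frac1j\sum_{i=0}^{j-1}P^{(j-1-i)m}\Delta_mP^{im}$.

For (b), the adjoint of $P^uSP^r$ is $S(P^rSP^u)S$. The sum in \eqref{adm} is unchanged when its two exponents are exchanged, so $D=\Delta_mP$ satisfies $D^*=SDS$. By \eqref{revdef}, $D$ and hence $D^*$ have norm at most $1/2$ on $L^\infty(\pi)$. By duality the same bound holds for $D$ on $L^1(\pi)$, and by Riesz-Thorin interpolation it holds on $L^2(\pi)$. The same argument for $Df=P^tf-\pi(f)$ gives $a(t)\le2d(t)$.

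For (c), let $t=\tmix<\infty$. From any state, the chain is in a given $A\in\cA$ after $t$ steps with probability at least $1/4$. Thus $\thit\le4t$. For $f\in L^2_0$, part (b) and telescoping give
\[
\tfrac12\|f\|_2\le\|P^tf-(-1)^tf\|_2\le t\|f+Pf\|_2 .
\]
Since $I+P$ preserves $L^2_0$ and doubles constants, $\tpar\le2t$. Finally, submultiplicativity gives $d(3t)\le1/8$. If $m=6t$, each kernel $P^{m-r}SP^r$ contains $3t$ consecutive steps of $P$, and its other factors preserve $\pi$. So $W_m(x,\cdot)$ and $P^m(x,\cdot)$ are both within $1/8$ of $\pi$.
\end{proof}

Part (c) is the lower bound in Theorem~\ref{main}.

\subsubsection{Step 2}

An almost invariant function changes little along a typical path. Hitting times forbid this for even functions, and admissibility forbids it for odd functions.

\begin{lemma}\label{gap}
Suppose $m$ is admissible.
\begin{enumerate}[(a)]
\item If $T\ge\max\{m+1,2\thit\}$ is an integer, then $\|f\|_2\le384\,T\,\|f-Pf\|_2$ for all $f\in L^2_0$.
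\item If $T\ge\max\{m+1,2\trej\}$ is an integer, then $\tpar\le384\,T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=1$ in case (a) and $\lambda=-1$ in case (b). Define the seminorm
\[
[h]=\Bigl(\E_\pi\max_{0\le s,t\le T}\bigl|\lambda^sh(X_s)-\lambda^th(X_t)\bigr|^2\Bigr)^{1/2}.
\]
Reversing the path shows that $[Sh]=[h]$. Hence $[h_\pm]\le[h]$.

Take $f$ with $\|f\|_2=1$, and with mean zero in case (a). Put $\eta=\|Pf-\lambda f\|_2$. We must show that $384\,T\eta\ge1$, so we may assume $T\eta\le1$. Consider the Doob decomposition of $\lambda^tf(X_t)$ under $\PP_\pi$. Each martingale increment has second moment $1-\|Pf\|_2^2\le2\eta$, and each predictable increment has $L^2$ norm $\eta$. Doob's inequality gives
\begin{equation}\label{osc}
[f]\le2\bigl(2\sqrt{2T\eta}+T\eta\bigr)\le8\sqrt{T\eta}.
\end{equation}

\underline{\textit{The odd part.}} Let $h=f_-$. Conditioning on $X_0$ gives $\|P^rh-\lambda^rh\|_2\le[h]$ for $r\le T$. In particular, $P^{m+1}h$ is within $[h]$ of $\lambda^{m+1}h$. Since $Sh=-h$, each term $P^{m+1-r}SP^rh$ arising from \eqref{adm} is within $2[h]$ of $-\lambda^{m+1}h$. Admissibility now gives $2\|h\|_2-3[h]\le\|h\|_2/2$. Thus $\|f_-\|_2\le2[f_-]$.

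\underline{\textit{The even part.}} Let $g=f_+$. In case (a), let $b$ be a median of $g$. Both $\{g\le b\}$ and $\{g\ge b\}$ belong to $\cA$, so from any $x$ each of them is hit by time $T$ with probability at least $1/2$. Using the set on the opposite side of $b$ from $g(x)$, we obtain
\[
[g]^2\ge\tfrac12\|g-b\|_2^2\ge\tfrac12\|g\|_2^2 ,
\]
where the last step uses $\pi(g)=0$. In case (b), from any $x$ there is, with probability at least $1/2$, a time $1\le t\le T$ with $g(X_t)=g(X_{t-1})$. Two terms of the sequence $(-1)^tg(X_t)$ are then negatives of each other, and one of them is at distance at least $|g(x)|$ from $g(x)$. Again $[g]^2\ge\|g\|_2^2/2$.

Combining both parts with \eqref{osc} gives $1=\|f_+\|_2^2+\|f_-\|_2^2\le6[f]^2\le384\,T\eta$.
\end{proof}

\subsubsection{Step 3}

Lemma~\ref{gap} shows that time averages contract. Equation \eqref{key} transfers this to a fixed time.

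\begin{lemma}\label{relax}
If $m$ is admissible, then $\trel\lesssim\thit+\tpar+m$.
\end{lemma}

\begin{proof}
Assume that the right side is finite. Let $T=\max\{m+1,\lceil2\thit\rceil\}$ and $\sigma=384\,T+\tpar$. For $h\in L^2_0$, apply Lemma~\ref{gap}(a) to $(I+P)h$ and the definition of $\tpar$ to $(I-P)h$. This gives
\begin{equation}\label{square}
2\|h\|_2\le\|(I+P)h\|_2+\|(I-P)h\|_2\le\sigma\|(I-P^2)h\|_2 .
\end{equation}
Let $\ell$ be the least multiple of $m$ with $\ell\ge8\sigma$, and let $f\in L^2_0$ have norm $1$. We claim that $\|P^{2\ell}f\|_2^2\le63/64$. This is clear unless $\|P^\ell f\|_2^2>63/64$, which we now assume.

The operators $Q_r=P^r(P^*)^r$ are positive semidefinite contractions. For $r\le\ell$, therefore,
\[
\|(I-Q_r)Sf\|_2^2\le\langle Sf,(I-Q_r)Sf\rangle=1-\|P^rf\|_2^2\le1/64 .
\]
Since $\ell$ is admissible, $\|P^{\ell-1}\Delta_\ell Pf\|_2\le1/2$. By \eqref{key} and \eqref{adm}, this says that
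\[
\Bigl\|P^{2\ell}f-\frac1\ell\sum_{r=1}^\ell P^{2\ell-2r}Q_rSf\Bigr\|_2\le\frac12 .
\]
The average in this display is within $1/8$ of $h=\frac1\ell\sum_{j=0}^{\ell-1}P^{2j}Sf$. Telescoping gives $\|(I-P^2)h\|_2\le2/\ell$, so \eqref{square} gives $\|h\|_2\le\sigma/\ell\le1/8$. Hence $\|P^{2\ell}f\|_2\le3/4$, and the claim holds. Since $(63/64)^{45}<1/2$, it follows that $\trel\le180\,\ell$.
\end{proof}

\subsubsection{Step 4}

The chain will enter a good set at a random time, so we need an estimate that holds at all later times simultaneously.

\begin{lemma}\label{supbound}
Suppose $m=\trev<\infty$, $k\ge1$ is an integer, and $0\le f\le1$. Then there is a function $H$ with
\[
\sup_{t\ge2km}P^tf\le4^{-k}+H\qquad\text{and}\qquad\|H\|_2\le32\,k\,\|f\|_2 .
\]
\end{lemma}

\begin{proof}
Fix $t\ge2km$ and put $\ell=m\lfloor t/(2km)\rfloor$, so that $t/4\le k\ell\le t/2$. Define
\[
f_0=f,\qquad f_{j+1}=\max\{P^\ell f_j-W_\ell f_j,\,0\}.
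\]
By Lemma~\ref{basic}(a), $\ell$ satisfies \eqref{revdef}. Induction then gives $0\le f_j\le4^{-j}$ and $f_j\le P^{j\ell}f$. Since $P^\ell f_j\le W_\ell f_j+f_{j+1}$, we have for $j<k$
\[
P^{t-j\ell}f_j\le P^{t-(j+1)\ell}W_\ell P^{j\ell}f+P^{t-(j+1)\ell}f_{j+1}.
\]
Chaining these inequalities and applying \eqref{key}, we obtain
\[
P^tf\le4^{-k}+\frac1\ell\sum_{r=0}^{k\ell-1}P^{t-r}SP^rf
\le4^{-k}+\frac1\ell\sum_{r=0}^{k\ell-1}P^{t-2r}\cR_P(Sf).
\]
The exponents $t-2r$ are distinct and lie in $[0,t]$, and $(t+1)/\ell\le8k$. The last term is therefore at most $H=8k\,\cM_P\cR_P(Sf)$, which does not depend on $t$. Theorem~\ref{maximal} bounds $\|H\|_2$.
\end{proof}

\subsubsection{Step 5}

\begin{lemma}\label{good}
Suppose that, for every measurable $B$, the function
\[
\Psi_B(x)=\sup_{u\ge s}|P^u(x,B)-\pi(B)|
\]
satisfies $\pi(\Psi_B>\varepsilon)\le1/4$. Then $d_\mu(t+s)\le p_\mu(t)+\varepsilon$ for all $\mu$ and $t$. If $\varepsilon=1/8$ and $s\ge1$, then $\tmix\le s+\lceil8\thit\rceil$.
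\end{lemma}

\begin{proof}
The set $G=\{x:\Psi_B(x)\le\varepsilon\text{ and }\Psi_B(Sx)\le\varepsilon\}$ belongs to $\cA$. The strong Markov property at $\tau_G$ gives $|\mu P^{t+s}(B)-\pi(B)|\le\PP_\mu(\tau_G>t)+\varepsilon$. The last assertion follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{profile}]
Let $k=\lceil\log_2(1/\varepsilon)\rceil\ge2$ and $j=3k+7$, so that $s\ge j\trel+2k\trev$. Given $B$, apply Lemma~\ref{supbound} to $f=|P^{j\trel}(1_B-\pi(B))|$, for which $\|f\|_2\le2^{-j}$. Since $4^{-k}\le\varepsilon/2$, we get
\[
\Psi_B\le\varepsilon/2+H,\qquad\|H\|_2\le32\,k\,2^{-j}\le\varepsilon/4 .
\]
Chebyshev's inequality gives $\pi(\Psi_B>\varepsilon)\le1/4$, and Lemma~\ref{good} proves the first inequality.

For the second, let $A\in\cA$. If $f$ vanishes on $A$, then $\pi(f)^2\le\|f\|_2^2/2$, and so
\[
\|P^{\trel}f\|_2^2\le\pi(f)^2+\tfrac14\bigl(\|f\|_2^2-\pi(f)^2\bigr)\le\tfrac58\|f\|_2^2 .
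\]
Observing the chain at multiples of $\trel$ gives
\[
\PP_\pi(\tau_A>s)\le\bigl\|(1_{A^c}P^{\trel})^j1_{A^c}\bigr\|_2\le(5/8)^{j/2}\le2^{-k}\le\varepsilon .
\]
Finally, $\PP_\mu(\tau_A>t+s)\le d_\mu(t)+\PP_\pi(\tau_A>s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Only the upper bound remains, and we may assume that it is finite. By Lemma~\ref{basic}(b) and Lemma~\ref{relax}, $\trel\lesssim\thit+\tpar+\trev$. Theorem~\ref{profile} with $\varepsilon=1/8$ and $t=\lceil8\thit\rceil$ gives $\tmix\le\lceil8\thit\rceil+21(\trel+\trev)$.
\end{proof}

\section{The Flip Case}\label{flipcase}

\subsection{Introducing the Flip Case}

Let $K$ be any skew-reversible kernel, and let
\[
F_\theta=(1-\theta)I+\theta S,\qquad0<\theta\le1/2 .
\]
A sampler with flips is usually written as $KF_\theta$. The symmetric form $F_\theta KF_\theta$ is itself skew-reversible. The next theorem covers both.

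\begin{theorem}\label{flip}
Suppose $K$ is skew-reversible and $0<\theta\le1/2$.
\begin{enumerate}[(a)]
\item The chain $P=F_\theta KF_\theta$ has $\trev\le\lceil4/\theta\rceil$.
\item Each of the chains $F_\theta KF_\theta$ and $KF_\theta$ satisfies
\[
\tfrac14\thit\le\tmix\le C\bigl(\thit+\trej+\theta^{-1}\bigr).
\]
\end{enumerate}
\end{theorem}

\textbf{Note.} If $K$ is lazy, then $\trej\le2$. In that case $\tmix\asymp\thit$ whenever $\theta\ge1/\thit$.

\begin{proof}
For (a), let $\xi_i\in\{0,1\}$ indicate a flip at the end of step $i$, for $1\le i\le m$. Under $P^m$ these variables are independent with mean $\theta$. The kernel $W_m$ is obtained by toggling one of them, chosen uniformly. The likelihood ratio of the new law of $\xi$ to the old one is
\[
L=\frac1m\sum_{i=1}^m\rho(\xi_i),\qquad\rho(1)=\frac{1-\theta}\theta,\quad\rho(0)=\frac\theta{1-\theta}.
\]
Each $\rho(\xi_i)$ has mean $1$ and variance $(1-2\theta)^2/(\theta(1-\theta))\le1/\theta$. The left side of \eqref{revdef} is thus at most $\frac12\E|L-1|\le\frac12(m\theta)^{-1/2}$, which proves (a).

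The lower bound in (b) holds for every chain, by the proof of Lemma~\ref{basic}(c). For $F_\theta KF_\theta$, the upper bound follows from Theorem~\ref{main}, part (a), and Lemma~\ref{gap}(b) with $m=\trev$.

For $KF_\theta$, write $F_\theta=F^2$ with $F=F_{\theta'}$. Here $\theta=2\theta'(1-\theta')$, so $\theta/2\le\theta'\le1/2$. Let $Q=FKF$. Since $(KF_\theta)^{t+1}=KFQ^tF$, we have $\tmix(KF_\theta)\le\tmix(Q)+1$. The $Q$-chain from $x$ and the $KF_\theta$-chain from $\delta_xF$ can be read from the same sequence of moves $F,K,F,F,K,F,\dots$, and at each time their states then agree up to $S$. Hence $\thit$ and $\trej$ are no larger for $Q$ than for $KF_\theta$, and the bound for $Q$ completes the proof.
\end{proof}

\subsection{Basepoints and Cutoff}

The first consequence is that the basepoint strategy of \cite{HL} works for every sampler with flips, and that no path lengths need to be computed.

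\begin{corol}\label{basepoint}
Suppose
\begin{enumerate}
\item the chain is one of those in Theorem~\ref{flip}(b), and
\item there are a probability $\nu$ and a number $T\ge1$ such that, from every initial distribution, some (possibly randomized) stopping time $\tau$ has $\E\tau\le T$ and $X_\tau\sim\nu$.
\end{enumerate}
Then $\tmix\le C(T+\trej+\theta^{-1})$.
\end{corol}

\begin{proof}
Let $A\in\cA$ and $\ell=\lceil4T\rceil$. Start from $\pi$ and count separately the visits to $A$ before and after $\tau$. This gives
\[
\ell/2\le\E_\pi\#\{0\le t<\ell:X_t\in A\}\le T+\ell\,\PP_\nu(\tau_A<\ell).
\]
So $\PP_\nu(\tau_A<\ell)\ge1/4$. From any $x$, it follows that $\PP_x(\tau_A\le8T+\ell)\ge1/4-1/8$. Thus $\thit\lesssim T$, and Theorem~\ref{flip} applies.
\end{proof}

A point mass $\nu$ corresponds to a basepoint. The choice $\nu=\pi$ corresponds to mixing by stopping rules, which is the notion that Chen, Lov\'asz, and Pak \cite{CLP} use for lifted chains.

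\begin{corol}\label{dhn}
Consider the Diaconis-Holmes-Neal sampler with $n\ge2$ and $\theta=1/n$. For every $\pi_0$, with any number of modes, $\tmix\asymp n+\thit$. For unimodal $\pi_0$, $\tmix\asymp n$.
\end{corol}

\begin{proof}
Let $S(v,j)=(-v,j)$, and let $K$ be the first part of a step. Then $KS$ is the Metropolis kernel that proposes $(-v,j+v)$ from $(v,j)$. It is reversible for $\pi(v,j)=\pi_0(j)/2$, so $K$ is skew-reversible. The sampler is $KF_{1/n}$.

A run of $n$ steps has no flip with probability at least $1/4$, and such a run contains a rejection. So $\trej\le4n$. Chains started at the two ends have disjoint supports before time $(n-1)/2$, so $\tmix\ge(n-1)/2$. Theorem~\ref{flip} now gives the first claim.

If $\pi_0$ is unimodal with mode $j^*$, a move toward $j^*$ is never rejected. As observed in \cite{HL}, any $2n$ steps without a flip therefore visit $(+1,j^*)$. Such a run has probability at least $1/16$, so Corollary~\ref{basepoint} applies with $T=32n$.
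\end{proof}

The second consequence extends the cutoff criterion of \cite{BHP}. Consider a sequence of chains with finite mixing times, and suppress its index. The sequence has \underline{cutoff} if $d(\lfloor c\,\tmix\rfloor)$ tends to $1$ for $0<c<1$ and to $0$ for $c>1$. Put $p(t)=\sup_xp_{\delta_x}(t)$. We say that \underline{hitting times concentrate} if $p(\lfloor cT\rfloor)$ has these same limits for some sequence of positive numbers $T$.

\begin{corol}\label{cutoff}
Suppose a sequence of chains $F_\theta KF_\theta$ has $\theta\,\tmix\to\infty$. Then it has cutoff if and only if $\trel=o(\tmix)$ and hitting times concentrate.
\end{corol}

\begin{proof}
We have $\trev=o(\tmix)$ by Theorem~\ref{flip}(a). Suppose that $\trel=o(\tmix)$. For each fixed $\varepsilon$, the shift $s$ in Theorem~\ref{profile} is then $o(\tmix)$. Cutoff therefore implies concentration with $T=\tmix$. Conversely, concentration implies $T\sim\tmix$ and then cutoff.

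It remains to show that cutoff forces $\trel=o(\tmix)$. Since $F_\theta f=f_++(1-2\theta)f_-$, we have $\|Pf\|_2^2\le\|f\|_2^2-2\theta\|f_-\|_2^2$. Let $f\in L^2_0$ have norm $1$. Summing gives $\sum_r\|(P^rf)_-\|_2^2\le1/(2\theta)$. For each $t\ge1$, some $r\in[3t,4t)$ thus has $2\|(P^rf)_-\|_2^2\le1/(\theta t)$. By skew-reversibility,
\[
a(6t)\ge\langle Sf,P^{2r}f\rangle=\langle SP^rf,P^rf\rangle=\|P^rf\|_2^2-2\|(P^rf)_-\|_2^2\ge\|P^{4t}f\|_2^2-\frac1{\theta t}.
\]
Hence $a(4t)^2\le a(6t)+1/(\theta t)$. Let $c_*$ be the infimum of the $c>0$ for which $a(\lfloor c\,\tmix\rfloor)\to0$. Cutoff and Lemma~\ref{basic}(b) give $c_*\le1$, and the last inequality gives $c_*\le2c_*/3$. So $c_*=0$.
\end{proof}

\section{The Refreshment Case}\label{refreshcase}

\subsection{Introducing the Refreshment Case}

When there are more than two velocities, it is common to redraw the velocity rather than flip it. Call $\Pi$ a \underline{refreshment} if it is a $\pi$-reversible Markov kernel with $\Pi S=S\Pi=\Pi$. Resampling the velocity from a symmetric conditional law is the standard example. For $0<\gamma\le1/2$, let
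\[
R=(1-\gamma)I+\gamma\Pi,\qquad P=RKR .
\]
The kernel $P$ is skew-reversible whenever $K$ is.

\textbf{Note.} If $\Pi^2=\Pi$, then $R^2$ refreshes with probability $2\gamma-\gamma^2$. The mixing times of $KR^2$ and $R^2K$ differ from that of $RKR$ by at most one. The persistent Metropolis chains of \cite{Dubail} have this form.

A refreshment uses more randomness than a flip, but it can be less effective.

\begin{theorem}\label{refresh}
Suppose $K$ is skew-reversible, $\Pi$ is a refreshment, and $P=RKR$. Then
\[
\tmix\le C\bigl(\thit+\tpar+\gamma^{-1}\log\log(8/\gamma)\bigr).
\]
Moreover, there is a sequence of finite chains of this form, with $\gamma\to0$, for which
\[
\thit+\tpar+\trel\lesssim\gamma^{-1}\qquad\text{and}\qquad\tmix\asymp\gamma^{-1}\log\log(8/\gamma).
\]
\end{theorem}

\subsection{Proving the Upper Bound}

Let $M=\lceil1/\gamma\rceil$. Step 1 controls the chain at multiples of $2M$. Step 2 shows that one refreshment can halve the relative entropy. Step 3 uses this to fill in the intermediate times.

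\subsubsection{Step 1}

\begin{lemma}\label{coarse}
We have $\trel\lesssim\thit+\tpar+\gamma^{-1}$. Also, for every $f\in L^2(\pi)$,
\[
\Bigl\|\sup_{j\ge1}|P^{2jM}f|\Bigr\|_2\le20\|f\|_2 .
\]
\end{lemma}

\begin{proof}
The function $Rf_+$ is even and $Rf_-=(1-\gamma)f_-$. Hence $\|Pf\|_2^2\le\|f\|_2^2-\gamma\|f_-\|_2^2$. With $e_r=(I-S)P^rf$, summation gives
\begin{equation}\label{energy}
\sum_{r\ge0}\|e_r\|_2^2\le\frac4\gamma\|f\|_2^2 .
\end{equation}
Since $\Delta_mf=\frac1m\sum_{r<m}P^{m-r}e_r$, the Cauchy-Schwarz inequality gives $\|\Delta_mf\|_2\le2(\gamma m)^{-1/2}\|f\|_2$. So $m=16M$ is admissible, and Lemma~\ref{relax} proves the first claim.

For the second claim, write
\[
P^{2jM}f=\frac1{jM}\sum_{r=0}^{jM-1}P^{2jM-r}SP^rf+\frac1{jM}\sum_{r=0}^{jM-1}P^{2jM-r}e_r .
\]
By \eqref{key}, the first term is at most $3\cM_P\cR_P(Sf)$ in absolute value. For the second term, put
\[
E=\frac1M\sum_{i=0}^{M-1}P^{M-i}\Bigl[\Bigl(\sum_{q\ge0}e_{qM+i}^2\Bigr)^{1/2}\Bigr].
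\]
By \eqref{energy} and Cauchy-Schwarz, $\|E\|_2\le2\|f\|_2$. Writing $r=qM+i$ bounds the absolute value of the second term by
\[
\frac1j\sum_{q=0}^{j-1}(P^M)^{2j-q-1}E\le2\cM_{P^M}E .
\]
Neither bound depends on $j$. By Theorem~\ref{maximal}, their norms are at most $12\|f\|_2$ and $8\|f\|_2$.
\end{proof}

\subsubsection{Step 2}

Write $\Ent(\nu)=\int\log(d\nu/d\pi)\,d\nu$. This functional is convex, and it does not increase under a kernel that preserves $\pi$. The estimate \eqref{bilinear} below is a version for stationary sequences of the $L^1\times L^1\to L^{1/2}$ bound for bilinear averages in \cite{GK, KS}.

\begin{lemma}\label{halving}
Suppose $\nu$ is a probability with bounded density and $\frac1M\sum_{u=1}^M\nu K^u\le\beta\pi$. Let
\[
V=\frac1M\sum_{u=1}^MK^u\Pi K^{M-u}.
\]
Then $\Ent(\nu V)\le\frac12\Ent(\nu)+\log(2\beta)$.
\end{lemma}

\begin{proof}
Let $w$ be uniform on $\{0,\dots,M-1\}$. Given $w$, let $Y$ have law $\nu K^{M-w}\Pi$. The law of $Y$ is at most $\beta\pi$. The mutual information of $w$ and $Y$ is
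\begin{equation}\label{info}
I(w;Y)=\frac1M\sum_{u=1}^M\Ent(\nu K^u\Pi)-\Ent(\mathrm{law}(Y))\le\Ent(\nu).
\end{equation}
Given $(w,Y)$, construct a two-sided path $Z$ with $Z_0=Y$ by running $K$ forward and, independently, $K^*=SKS$ backward. Then $(SZ_{-i})_{i\ge0}$ is a $K$-chain started at $SY$. Since $\Pi S=\Pi$, the pairs $(w,Y)$ and $(w,SY)$ have the same law. Therefore $Z_w$ and $SZ_{-w}$ both have law $\nu V$. If $\varphi$ is the density of $\nu V$, it follows that
\[
2\Ent(\nu V)=\E\log\bigl(\varphi(Z_w)\varphi(SZ_{-w})\bigr).
\]
Define $\Lambda_j=\frac1M\sum_{i=0}^{M-1}\varphi(Z_{j+i})\varphi(SZ_{j-i})$. The conditional law $(q_i)$ of $w$ given $Z$ equals its conditional law given $Y$. Jensen's inequality gives $\sum_iq_i\log y_i\le\sum_iq_i\log(Mq_i)+\log(\frac1M\sum_iy_i)$ for all $y_i\ge0$. Applying this given $Z$, and using \eqref{info}, we obtain
\begin{equation}\label{gibbs}
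2\Ent(\nu V)\le I(w;Y)+\E\log\Lambda_0\le\Ent(\nu)+2\log\E\sqrt{\Lambda_0}.
\end{equation}
Let $\E'$ denote expectation when the same path is built from $Z_0\sim\pi$. The path is then stationary, and $\E\sqrt{\Lambda_0}\le\beta\,\E'\sqrt{\Lambda_0}$. The map $(j,i)\mapsto(j+i,j-i)$ is injective, so
\[
\frac1M\sum_{j=0}^{M-1}\Lambda_j\le\Bigl(\frac1M\sum_{u=0}^{2M-2}\varphi(Z_u)\Bigr)\Bigl(\frac1M\sum_{|u|<M}\varphi(SZ_u)\Bigr).
\]
Each factor has mean at most $2$ under $\E'$. By stationarity, concavity, and Cauchy-Schwarz,
\begin{equation}\label{bilinear}
\E'\sqrt{\Lambda_0}\le\E'\Bigl(\frac1M\sum_{j=0}^{M-1}\Lambda_j\Bigr)^{1/2}\le2 .
\end{equation}
Substituting $\E\sqrt{\Lambda_0}\le2\beta$ into \eqref{gibbs} proves the lemma.
\end{proof}

\subsubsection{Step 3}

\begin{lemma}\label{fine}
Let $k=\lceil128\log\log(2M)\rceil$ and $\lambda>0$. If $0\le g\le1$ and $\pi(g)\le e^{-\lambda}$, then
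\[
\pi\Bigl(\max_{0\le r<2M}P^{r+kM}g\Bigr)\le\frac{14}\lambda .
\]
\end{lemma}

\begin{proof}
Let $r(x)$ be the least maximizing index at $x$, and put
\[
\nu_i=\int\pi(dx)\,P^{r(x)+iM}(x,\cdot).
\]
The quantity to be bounded is $\nu_k(g)$. Summing over the possible values of $r(x)$ gives $\nu_0\le2M\pi$, so $\Ent(\nu_0)\le\log(2M)$. For each $x$, the numbers $r(x)+u$ with $1\le u\le M$ are distinct and lie in $[1,3M]$. Hence $\sum_{u=1}^M\nu_iP^u\le3M\pi$ for every $i$.

Since $\gamma\le1/2$, we have $(1-\gamma)^{2M}\ge1/64$. Expand the factors $R$ in the powers of $P$. Keeping only the term without a refreshment gives $K^u\le64P^u$ for $u\le M$. So Lemma~\ref{halving} applies to every $\nu_i$ with $\beta=192$. Keeping only the terms with exactly one refreshment, at the end of a step, gives
\[
P^M\ge M\gamma(1-\gamma)^{2M-1}V\ge V/64 .
\]
Thus $P^M=\frac1{64}V+\frac{63}{64}Q$, where $Q$ is a Markov kernel preserving $\pi$. By convexity and $\log384<6$,
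\[
\Ent(\nu_{i+1})\le\frac1{64}\Bigl(\frac12\Ent(\nu_i)+6\Bigr)+\frac{63}{64}\Ent(\nu_i)=12+\frac{127}{128}\bigl(\Ent(\nu_i)-12\bigr).
\]
The choice of $k$ now gives $\Ent(\nu_k)\le13$. Finally, the variational inequality for entropy and the bound $e^{\lambda g}\le1+e^\lambda g$ give
\[
\lambda\,\nu_k(g)\le\Ent(\nu_k)+\log\pi(e^{\lambda g})\le13+\log2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{refresh}]
Assume that the bound is finite, so that $\trel<\infty$ by Lemma~\ref{coarse}. Let $\lambda=448$, and fix a universal integer $j_0$ with $20\cdot2^{-j_0}\le e^{-\lambda}$. Given a measurable set $B$, put
\[
f=P^{j_0\trel}(1_B-\pi(B)),\qquad g=\sup_{j\ge1}|P^{2jM}f| .
\]
Then $0\le g\le1$, and $\pi(g)\le e^{-\lambda}$ by Lemma~\ref{coarse}. Let $s=j_0\trel+(k+2)M$, with $k$ as in Lemma~\ref{fine}. Every $u\ge s$ can be written as $u=r+kM+2jM+j_0\trel$ with $0\le r<2M$ and $j\ge1$. In the notation of Lemma~\ref{good}, this shows that $\Psi_B\le\max_{r<2M}P^{r+kM}g$. By Lemma~\ref{fine}, $\pi(\Psi_B)\le1/32$, and hence $\pi(\Psi_B>1/8)\le1/4$. Lemma~\ref{good} gives $\tmix\le s+\lceil8\thit\rceil$, and the bound on $\trel$ in Lemma~\ref{coarse} finishes the proof.
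\end{proof}

\subsection{Proving Sharpness}

Let $q_1<\dots<q_b$ be the first $b$ odd primes. Put $N=q_1\cdots q_b$ and $\gamma=1/N$. Let $\pi$ be uniform on
\[
\Omega=(\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_b})\times\{\pm1\}^b .
\]
Let $S(x,v)=(x,-v)$, let $K$ send $(x,v)$ to $(x+v,v)$, and let $\Pi$ redraw $v$ uniformly. Then $SKS=K^{-1}=K^*$. By the Chinese remainder theorem, $N$ steps of $K$ visit every position, whatever the velocity.

\underline{\textit{Hitting.}} With probability at least $(1-e^{-2})/16\ge1/32$, there is a refreshment in the first $N$ steps and none in the next $N$. On this event, the second run of $N$ steps visits all the states with some uniformly distributed velocity. A set in $\cA$ contains states with at least half of the velocities, so it is hit by time $2N$ with probability at least $1/64$. Thus $\thit\le128N$.

\underline{\textit{Parity.}} Since $K^N=I$, we can write $P^N=\frac1{16}I+\frac{15}{16}Q$ with $Q$ a Markov kernel preserving $\pi$. As $N$ is odd,
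\[
\tfrac18\|f\|_2\le\|f+P^Nf\|_2\le N\|f+Pf\|_2 .
\]
So $\tpar\le8N$, and Lemma~\ref{coarse} gives $\trel\lesssim N$.

\underline{\textit{Mixing.}} Start at $x=0$ with $v=(1,\dots,1)$, and let $t=\lfloor(N/80)\log_2b\rfloor$. The number of refreshments by time $t$ has mean $2t/N$. With probability at least $9/10$, it is therefore at most $\frac14\log_2b$. Given any such set of refreshment times, the coordinates independently keep velocity $+1$ throughout, each with probability at least $b^{-1/4}$. A coordinate that does so has $x_i\equiv t\pmod{q_i}$ at time $t$. As $b\to\infty$, the event
\[
\#\{i:x_i\equiv t\ (\mathrm{mod}\ q_i)\}\ge\sqrt b
\]
thus has probability at least $9/10-o(1)$ at time $t$. Under $\pi$, the count has mean $\sum_i1/q_i\le\log(b+1)$, so the event has probability $o(1)$. Hence $\tmix>t$ for large $b$.

Bertrand's postulate gives $q_i\le2^{i+1}$, so $\log N\le(b+1)^2$. It follows that $\tmix\gtrsim N\log\log(8N)$. Together with the upper bound, this completes the proof of Theorem~\ref{refresh}.\qed

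\textbf{Note.} Add flips to this example by passing to $F_{1/N}PF_{1/N}$. A run of $2N$ steps has no flip with probability bounded below, so the same arguments give $\thit+\tpar\lesssim N$. Theorems~\ref{main} and~\ref{flip}(a) then give $\tmix\lesssim N$. Flips can therefore improve the mixing time by an unbounded factor even when the velocity is already being redrawn at the same rate.

\section{Conclusion and Questions for Further Study}

The description of mixing by hitting times extends from reversible chains to skew-reversible chains, with the reversal time as the only new term. For a sampler with flips, this term is at most of the order of the wait for one flip. An estimate of hitting times, obtained from a basepoint, a drift condition, or a stopping rule, then becomes a mixing bound from the worst starting state with no logarithmic loss. Three questions remain.

The first concerns partial refreshment, such as an autoregressive update of a Gaussian momentum. Lemma~\ref{coarse} needs only skew-reversibility and \eqref{energy}, and so it still applies. Lemma~\ref{halving} needs the exact symmetry $\Pi S=\Pi$. We do not know whether the double logarithm is still the largest possible loss.

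The second is whether mixing in the $l^2$ norm, also raised in \cite{HL}, has a description by hitting times. Our arguments discard paths of small probability that have too few flips, and the $l^2$ norm is sensitive to these paths.

The third is to find conditions on the target under which a sampler with refreshment alone has $\trev\lesssim1/\gamma$. By Theorem~\ref{main}, any such condition removes the double logarithm.

\end{document}
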